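# The Price of Orthogonality in Local Orthogonal Decomposition

Claude

*Autonomous unpublished manuscript*

## Abstract

Local orthogonal decomposition (LOD) refines a quantized residual with one stored scalar, so that inner products along the partition center become exact. Its analysis assumes isotropic quantization error. Without that assumption, the stored scalar can increase the error of other queries, which a suitable oblique decomposition never does. We ask how much of this damage remains when $k$ scalars are stored and queries and data are treated alike. If the error covariance has condition number at most $\kappa$, the best orthogonal decomposition inflates root mean square error by exactly $\cosh(\log\kappa/2k)$ in the worst case. For the best symmetric map, the factor is exactly $(1+Z_k)/(1-Z_k)$, where $Z_k$ is the $k$-th Zolotarev number of $[1,\kappa]$. At $k=1$ both formulas reduce to the Kantorovich inequality. We also show that, for a known query distribution, $\Theta(\nu\log\kappa)$ orthogonal directions are needed and suffice to match the average error of $\nu$ oblique ones as $\kappa$ grows.

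## 1 Introduction

Maximum inner product search (MIPS) looks for the database vector $x$ that maximizes $q\cdot x$ for a query $q\in\mathbb R^d$. Large systems partition the database and quantize the offset of each vector from its partition center [1].

Wu, Guo, Kumar and Simcha [2] observed that the queries reaching a partition tend to point along its center. Their method, LOD, stores the component of each residual in that direction separately and accurately. The remaining error lies in the orthogonal complement, and their Assumption 1 takes it to be isotropic.

We drop the assumption and ask: **what does it cost that the decomposition is orthogonal, and how many extra directions make up for it?**

### 1.1 Background

We work inside one partition $P$ with center $c$ and center direction $u=c/\|c\|_2$.

- **First stage.** A quantizer $\phi$ encodes the residual $r_x=x-c$ and leaves the error $e_x=r_x-\phi(r_x)$. Let $\Sigma=\frac1{|P|}\sum_{x\in P}e_xe_x^T$. We assume that, after scaling, the spectrum of $\Sigma$ lies in $[1,\kappa]$ with $\kappa>1$. The first stage may depend on $u$, and it is held fixed. The choice $\phi=0$ gives plain dimension reduction.

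- **Correction.** A matrix $W$ of rank at most $k$ gives the estimate $q\cdot\phi(r_x)+(Wq)\cdot e_x$. This requires $k$ stored scalars per vector, which we treat as exact. With $H=I-W$, the mean square error for query $q$ is $q^TH^T\Sigma Hq$. LOD is the case $W=uu^T$.

- **Exactness.** A correction is *exact on* a subspace $U$ if $HU=0$. We write $\nu=\dim U$ and also use $U$ for a matrix whose columns are an orthonormal basis. LOD has $U=\operatorname{span}(u)$ and $\nu=1$.

- **Orthogonal and symmetric corrections.** A correction is *orthogonal* if $W$ is an orthogonal projection, and *symmetric* if $W=W^T$. The symmetric class contains every scheme $(Lq)\cdot(Le_x)$ that applies one linear map $L$ to both sides.

- **Inflation.** The largest factor by which a correction multiplies the root mean square error of a query is
$$\Gamma(H)=\max_{q\ne0}\sqrt{\frac{q^TH^T\Sigma Hq}{q^T\Sigma q}}=\|\tilde H\|,\qquad \tilde H=\Sigma^{1/2}H\Sigma^{-1/2}.$$

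Here $\|\cdot\|$ is the spectral norm, and $A_E$ denotes the compression of a matrix $A$ to a subspace $E$. Logarithms are natural.

### 1.2 A Small Example of Error Inflation

Take $\Sigma=\operatorname{diag}(1,\kappa)$, $u=(1,1)/\sqrt2$ and $q=(\kappa,-1)$. The mean square error is $\kappa(\kappa+1)$ with no correction and $(\kappa+1)^3/4$ with $W=uu^T$. For $\kappa=100$, this query has cosine $0.7$ with the center, yet the stored scalar makes its mean square error 25 times larger.

The oblique correction $W=uu^T\Sigma/(u^T\Sigma u)$ stores the same scalar $u\cdot e_x$ and has inflation $1$. The damage therefore comes from insisting on orthogonality. To measure it, define for $k\ge\nu$
$$\Gamma_{\rm orth}(k,\nu,\kappa)=\sup_{d,\Sigma,U}\ \min_W\ \Gamma(I-W),$$
where $W$ ranges over orthogonal corrections of rank at most $k$ that are exact on $U$. Define $\Gamma_{\rm sym}$ in the same way with symmetric corrections. We call these numbers the *prices* of orthogonality and symmetry. They require no knowledge of the local query distribution, which [2] points out is hard to estimate.

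### 1.3 Contributions

- We determine the price of orthogonality exactly for all $k$, $\nu$ and $\kappa$ (Theorem 1).
- We determine the price of symmetry exactly for all $k$ and $\kappa$ in the LOD case $\nu=1$ (Theorem 2). For larger $\nu$, we determine its excess over $1$ up to a factor depending only on $\kappa$ (Theorem 3).
- For a known query distribution, we find up to an absolute constant how many orthogonal directions replace $\nu$ oblique ones (Theorem 4).

## 2 Related Work

Whether queries and data need different maps is a familiar question in hashing for MIPS [3, 4]. We study it for linear corrections to a quantizer.

**Asymmetric Low-Rank Scoring.** The best unconstrained low-rank map is given by reduced-rank regression [5], and LoRANN [6] applies it within each partition. For attention caches, KQ-SVD [7] gives a formula for the gap between this optimum and one particular orthogonal projection, the one onto the principal components of the keys. Zhang [8] notes that orthogonal projections form a strict subclass and measures a gap empirically. Sun et al. [9] compare shared and dual projections through the skew and negative parts of a target bilinear form. Our target form is the identity, which has neither part. We know of no earlier result giving the worst-case loss of the best orthogonal or symmetric map when extra rank is allowed.

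**Kantorovich Inequalities.** The case $k=\nu$ of our formulas is the matrix Kantorovich inequality [10, 11], which bounds the inflation of a prescribed projection. Our theorems give the sharp constant when the projection may be enlarged, or replaced by a symmetric matrix. Splitting a vector into spectral bands, as in Section 3.1, comes from the proof of the Weyl–von Neumann theorem [12].

**Rational Approximation and Control.** Zolotarev's extremal functions give the optimal shifts of the alternating direction implicit method [13]. Beckermann and Townsend [14] use them to bound singular values of structured matrices, and Lemma 2(ii) is a case of their Theorem 2.1. Our admissible matrices are the storage functions of the positive real lemma, whose least element is classical [15]. We express that element through the matrix geometric mean [16]. Seeking interpolation points as a fixed point of a reduced model is an idea from $\mathcal H_2$ model reduction [17].

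## 3 Methods

We give two explicit corrections. Both depend only on $\Sigma$ and $U$, so no sample of queries is needed.

### 3.1 Banded Decomposition

Cut $[1,\kappa]$ into $n$ disjoint bands, each with endpoint ratio $\kappa^{1/n}$. Let $\Pi_1,\dots,\Pi_n$ be the corresponding spectral projections of $\Sigma$. The *banded correction* is the orthogonal projection onto
$$\Pi_1U+\dots+\Pi_nU .$$
It is exact on $U$ and has rank at most $n\nu$.

### 3.2 Zolotarev Filters

The $n$-th Zolotarev number of $[1,\kappa]$ is
$$Z_n=\min_{p_1,\dots,p_n>0}\ \max_{1\le t\le\kappa}\rho(t)^2,\qquad \rho(t)=\prod_{j=1}^n\frac{t-p_j}{t+p_j},$$
with $Z_0=1$. Write $\rho_n$ for the minimizer, whose shifts $p_j$ are known in terms of elliptic functions. We use two classical facts [13, 14].

- There are points $1=a_0<\dots<a_n=\kappa$ with $\rho_n(a_i)=(-1)^{n-i}\sqrt{Z_n}$.
- There is a number $0<\theta\le\exp(-\pi^2/\log4\kappa)$, depending only on $\kappa$, with $\theta^n\le Z_n\le4\theta^n$.

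Put $f_j(t)=\frac{\sqrt{2p_j}}{t+p_j}\prod_{l<j}\frac{t-p_l}{t+p_l}$. Telescoping over the factors of $\rho_n$ gives
$$1-\rho_n(t)\rho_n(t')=(t+t')\sum_{j=1}^nf_j(t)f_j(t').\tag{1}$$
Define the *filters* $g_j=\omega f_j$, where $\omega(t)=\sqrt{2t/(1-\rho_n(t)^2)}$. By (1) they satisfy $\sum_jg_j^2=1$, so they act as soft bands.

### 3.3 From a Linear Inequality to a Correction

Call a symmetric matrix $X$ *admissible* if $XU=U$ as matrices and $\Sigma X+X\Sigma\succeq0$. Write
$$\chi(\zeta)=\frac{1+\zeta}{1-\zeta}.$$

**Lemma 1.** *Let $0<\zeta<1$. Suppose $X$ is admissible, $\zeta I\preceq X\preceq I$, and $\operatorname{rank}(X-\zeta I)\le k$. Then*
$$H=\chi(\zeta)(I-X)(I+X)^{-1}$$
*defines a positive semidefinite correction $W=I-H$ of rank at most $k$ that is exact on $U$ and has $\Gamma(H)\le\chi(\zeta)$.*

### 3.4 Indexing and Search

The *filtered correction* uses the filters $g_1,\dots,g_\ell$ of degree $\ell$.

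> **Index**$(P,U,\ell)$
> 1. Let $\Pi$ be the orthogonal projection onto $g_1(\Sigma)U+\dots+g_\ell(\Sigma)U$.
> 2. Set $X\leftarrow Z_\ell I+(1-Z_\ell)\sum_jg_j(\Sigma)\,\Pi\,g_j(\Sigma)$.
> 3. Obtain $W$ from Lemma 1 with $\zeta=Z_\ell$, and factor it as $W=L^TL$.
> 4. Store $Le_x$ for each $x\in P$.
>
> **Score**$(q,x)$: return $q\cdot c+q\cdot\phi(r_x)+(Lq)\cdot(Le_x)$.

Section 7.5 shows that $L$ needs at most $(2\ell-1)\nu$ rows. With one band or one filter and $U=\operatorname{span}(u)$, both constructions are LOD.

## 4 Analysis

Throughout this section, $k\ge\nu\ge1$ and $n=\lfloor k/\nu\rfloor$. Proofs are in the Appendix.

### 4.1 The Price of Orthogonality

**Theorem 1.**
$$\Gamma_{\rm orth}(k,\nu,\kappa)=\cosh\Big(\frac{\log\kappa}{2n}\Big).$$
*The banded correction has inflation at most this value for every $\Sigma$ and $U$.*

In the worst case, then, no subspace improves on plain banding. Extra directions help only in complete groups of $\nu$.

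### 4.2 The Price of Symmetry

A symmetric correction can weight its directions unequally. What it can achieve is limited by a single matrix $X_0=X_0(\Sigma,U)$, defined by
$$\begin{aligned}S&=\Sigma-\Sigma U(U^T\Sigma U)^{-1}U^T\Sigma,\\ G_0&=\Sigma^{-1/2}\big(\Sigma^{1/2}S\Sigma^{1/2}\big)^{1/2}\Sigma^{-1/2},\\ X_0&=(I-G_0)(I+G_0)^{-1}.\end{aligned}\tag{2}$$
Here $G_0$ is the unique positive semidefinite solution of $G\Sigma G=S$. Let $\sigma_1\ge\dots\ge\sigma_d$ be the eigenvalues of $X_0$.

**Lemma 2.**

*(i) $X_0$ is admissible, $0\preceq X_0\preceq I$, and $\Sigma X_0+X_0\Sigma$ has rank $\nu$.*

*(ii) If $d>n\nu$, then $\sigma_{n\nu+1}\le Z_n$.*

*(iii) If $d>k$, every symmetric correction of rank at most $k$ that is exact on $U$ has inflation at least $\chi(\sigma_{k+1})$.*

Part (iii) need not be attained on a given instance. Our main result shows that it still gives the exact worst case when one direction is protected.

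**Theorem 2.** *For every $k\ge1$ and $\kappa>1$,*
$$\Gamma_{\rm sym}(k,1,\kappa)=\frac{1+Z_k}{1-Z_k}.$$
*In every dimension, some correction of the form $W=L^TL$ meets this bound. The worst case already occurs in dimension $k+1$.*

Theorems 1 and 2 tell us how many scalars keep the center direction exact with inflation at most $1+\varepsilon$.

- An oblique correction needs one scalar, even for $\varepsilon=0$.
- A symmetric correction needs at most $\lceil\pi^{-2}\log(4\kappa)\log(4+8/\varepsilon)\rceil$.
- An orthogonal correction needs exactly $\lceil\log\kappa/(2\operatorname{arccosh}(1+\varepsilon))\rceil$ in the worst case, which is about $\log\kappa/\sqrt{8\varepsilon}$.

For several protected directions we have the following bounds.

**Theorem 3.** *For every $\nu$,*
$$\chi(Z_n)\ \le\ \Gamma_{\rm sym}(k,\nu,\kappa)\ \le\ \min\big\{\chi(Z_{\lceil n/2\rceil}),\ 1+2\sqrt\kappa\,Z_{n-1}\big\}.$$
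*The filtered correction with $\ell=\lceil n/2\rceil$ meets the first upper bound.*

Thus $\Gamma_{\rm sym}-1$ has order $\theta^n$, with constants depending only on $\kappa$.

### 4.3 Known Query Distribution

Suppose the conditional second moment $M=\mathbb E(qq^T\mid c)$ of the queries is known. The average error is
$$\mathcal L(H)=\operatorname{tr}(H^T\Sigma HM)=\|\Sigma^{1/2}HM^{1/2}\|_F^2.$$
For a fixed first stage, this is the objective of [2] before isotropy is assumed. Let $s_1\ge s_2\ge\cdots$ be the singular values of $\Sigma^{1/2}M^{1/2}$. By the Eckart–Young theorem, the best unconstrained correction of rank $\nu$ has average error $\mathrm{OPT}_\nu=\sum_{i>\nu}s_i^2$ and spectral error $s_{\nu+1}$.

**Corollary 1.** *Let $\Gamma_*$ be the price of either class, and let $d>\nu$. For all $\Sigma$ and $M$, some correction of rank at most $k$ in that class satisfies*
$$\|\Sigma^{1/2}HM^{1/2}\|\le\Gamma_*s_{\nu+1},\qquad \mathcal L(H)\le\Gamma_*^2\,\mathrm{OPT}_\nu .$$
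*The constant in the first inequality is best possible.*

For the average error, extra directions also remove some error of their own. A number of them that does not depend on $d$ then closes the gap entirely.

**Theorem 4.**

*(a) For all $\Sigma$ and $M$, some orthogonal correction of rank at most $2\nu\lceil(\log\kappa)/1.3\rceil$ has $\mathcal L(H)\le\mathrm{OPT}_\nu$.*

*(b) For every $k\ge\nu$ there are $\Sigma$ and $M$ such that every symmetric correction of rank at most $k$ has*
$$\mathcal L(H)>\frac{\kappa^{\nu/(2k)}-1}{12}\,\mathrm{OPT}_\nu .$$

By (b), matching $\mathrm{OPT}_\nu$ on all instances requires $k>(\nu\log\kappa)/5.2$, even for symmetric corrections.

## 5 Numerical Values

Table 1 evaluates Theorems 1 and 2. The symmetric entries $\gamma_k=\chi(Z_k)$ satisfy $\gamma_{2k}=(\gamma_k+1)/(2\sqrt{\gamma_k})$, by equations (3.4) and (3.5) of [14]. These are worst-case values, and we report no experiments on datasets.

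| $\kappa$ | Class | $k=1$ | $k=2$ | $k=4$ | $k=8$ |
|---|---|---|---|---|---|
| $10$ | orthogonal | 1.739 | 1.170 | 1.042 | 1.010 |
| $10$ | symmetric | 1.739 | 1.039 | 1.000 | 1.000 |
| $10^2$ | orthogonal | 5.050 | 1.739 | 1.170 | 1.042 |
| $10^2$ | symmetric | 5.050 | 1.346 | 1.011 | 1.000 |
| $10^4$ | orthogonal | 50.005 | 5.050 | 1.739 | 1.170 |
| $10^4$ | symmetric | 50.005 | 3.606 | 1.213 | 1.005 |

*Table 1: Worst-case inflation of root mean square error for $\nu=1$, rounded to three decimals.*

At $\kappa=100$, guaranteeing inflation at most $1.001$ takes 52 orthogonal scalars, 6 symmetric scalars, or one oblique scalar.

## 6 Conclusion

When quantization error is anisotropic, the orthogonality in LOD has a cost, and we have computed it exactly. Extra orthogonal directions reduce the excess error quadratically in their number. A general map shared by queries and data reduces it exponentially, and the exact value is given by Zolotarev's number.

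Two questions remain open. We have not determined $\Gamma_{\rm sym}$ exactly when $\nu\ge2$ and $k\ge2\nu$. Also, the correction in Theorem 2 comes from a fixed-point theorem, and our explicit filtered correction uses about twice the rank for the same guarantee.

## 7 Appendix

### 7.1 Proof of Lemma 1

For symmetric $X\succeq0$, put $G=(I-X)(I+X)^{-1}$. This map is its own inverse. Expanding $(I+X)\Sigma(I+X)-(I-X)\Sigma(I-X)$ gives
$$\Sigma-G\Sigma G=2(I+X)^{-1}(\Sigma X+X\Sigma)(I+X)^{-1}.\tag{3}$$
If $X$ is admissible, then $G\Sigma G\preceq\Sigma$, so $H=\chi(\zeta)G$ has $\Gamma(H)\le\chi(\zeta)$.

The function $t\mapsto\chi(\zeta)\frac{1-t}{1+t}$ decreases from $1$ to $0$ on $[\zeta,1]$. Hence $0\preceq H\preceq I$, $HU=0$, and $\operatorname{rank}(I-H)=\operatorname{rank}(X-\zeta I)$. ∎

### 7.2 Proof of Theorem 1

Put $h=(\log\kappa)/n$. If $H$ is the orthogonal projection onto $E\ne0$, then
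$$\Gamma(H)^2=\lambda_{\max}\big(\Sigma_E\,(\Sigma^{-1})_E\big).\tag{4}$$

**Upper bound.** The banded correction commutes with each $\Pi_j$, so we can treat each band separately. Rescale so that the spectrum in the band lies in $[e^{-h/2},e^{h/2}]$, and put $\gamma=\cosh(h/2)$. Then $\Sigma+\Sigma^{-1}\preceq2\gamma I$ on the band. For any subspace $E$ of the band, with $B=(\Sigma^{-1})_E$, this gives
$$B^{1/2}\Sigma_EB^{1/2}\preceq2\gamma B-B^2\preceq\gamma^2I.$$
By (4), every orthogonal projection within a band has inflation at most $\cosh(h/2)$.

**Lower bound.** Take $n+1$ blocks of dimension $\nu$, indexed by $j=0,\dots,n$. Let
$$\Sigma=\operatorname{diag}(1,e^h,\dots,e^{nh})\otimes I_\nu,\qquad U=\{(v,\dots,v):v\in\mathbb R^\nu\}.\tag{5}$$
Consider an orthogonal correction of rank at most $k$ that is exact on $U$. Since $d=(n+1)\nu>k$, the range $E$ of $H$ is a nonzero subspace of $U^\perp$.

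Let $z=(z_0,\dots,z_n)$ be a unit eigenvector of $\Sigma_E$. Then $\sum_jz_j=0$. Testing $\Sigma_E^{1/2}(\Sigma^{-1})_E\Sigma_E^{1/2}$ on $z$ gives $\Gamma(H)^2\ge(z^T\Sigma z)(z^T\Sigma^{-1}z)$. Choose $\tau$ with $e^{-\tau}z^T\Sigma z=e^\tau z^T\Sigma^{-1}z$. Then
$$\Gamma(H)\ge\sum_j\|z_j\|_2^2\cosh(hj-\tau).$$
It remains to prove $\sum_jD_j\|z_j\|_2^2\ge0$, where $D_j=\cosh(hj-\tau)-\cosh(h/2)$.

This is clear unless some $D_i<0$. In that case $|hi-\tau|<h/2$, and $D_j>0$ for all $j\ne i$. Put $y_j=(hj-\tau-h/2)/2$. Then $D_j=2\sinh y_j\sinh y_{j+1}$, so
$$\sum_{j=0}^n\frac{2\sinh(h/2)}{D_j}=\sum_{j=0}^n(\coth y_j-\coth y_{j+1})=\coth y_0-\coth y_{n+1}<0,$$
because $y_0<0<y_{n+1}$. Therefore $\sum_{j\ne i}1/D_j<1/|D_i|$. By Cauchy–Schwarz,
$$\|z_i\|_2^2=\Big\|\sum_{j\ne i}z_j\Big\|_2^2\le\frac1{|D_i|}\sum_{j\ne i}D_j\|z_j\|_2^2,$$
which is the required inequality. ∎

### 7.3 Proof of Lemma 2

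**(i)** We have $0\preceq S\preceq\Sigma$, and the matrix square root is monotone. Hence $0\preceq G_0\preceq I$, and so $0\preceq X_0\preceq I$. Since $SU=0$, we get $G_0U=0$ and $X_0U=U$. Finally, $\Sigma-G_0\Sigma G_0=\Sigma-S$ is positive semidefinite of rank $\nu$. By (3), so is $\Sigma X_0+X_0\Sigma$.

**(ii)** Suppose $\Sigma X+X\Sigma=BB^T$, where $B$ has $\nu$ columns. Applying (1) entry by entry in an eigenbasis of $\Sigma$ gives
$$X-\rho_n(\Sigma)X\rho_n(\Sigma)=\sum_{j=1}^nf_j(\Sigma)BB^Tf_j(\Sigma).\tag{6}$$
The right side is positive semidefinite of rank at most $n\nu$. For $X=X_0$, it follows that $\sigma_{n\nu+1}\le\|\rho_n(\Sigma)X_0\rho_n(\Sigma)\|\le Z_n$.

**(iii)** The matrix $H$ is the identity on a subspace of dimension at least $d-k\ge1$, so $\Gamma(H)\ge1$. Put $G=H/\Gamma(H)$. Then $G\Sigma G\preceq\Sigma$ and $GU=0$. For every $q$,
$$q^TG\Sigma Gq\le\min_{v\in U}(q+v)^T\Sigma(q+v)=q^TSq.$$
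Thus $(\Sigma^{1/2}G\Sigma^{1/2})^2\preceq\Sigma^{1/2}S\Sigma^{1/2}$. Every symmetric $Y$ satisfies $Y\preceq(Y^2)^{1/2}$, so monotonicity of the square root gives $G\preceq G_0$.

Consequently $G_0$ has at least $d-k$ eigenvalues that are at least $1/\Gamma(H)$. Its $(k+1)$-th smallest eigenvalue is $1/\chi(\sigma_{k+1})$, which proves the claim. ∎

### 7.4 Proof of Theorem 2

**Step 1: Cauchy matrices.** Let $0<a_0<\dots<a_n$ be arbitrary. Put $A=\operatorname{diag}(a_i)$ and $J=\operatorname{diag}((-1)^{n-i})$. Let $C$ be the positive definite matrix with entries $1/(a_i+a_j)$, and let $\beta=C^{-1}\mathbf 1$. Multiplying $AC+CA=\mathbf 1\mathbf 1^T$ by $C^{-1}$ on both sides gives the classical formula
$$C^{-1}=\operatorname{diag}(\beta)\,C\operatorname{diag}(\beta).\tag{7}$$
The function $1-\prod_j\frac{t-a_j}{t+a_j}$ vanishes at infinity and equals $1$ at each $a_i$. Its partial fraction expansion is therefore $\sum_j\beta_j/(t+a_j)$. Taking residues,
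$$\beta_j=2a_j\prod_{l\ne j}\frac{a_j+a_l}{a_j-a_l}.$$
So $J\beta$ has positive entries.

**Step 2: the lower bound, for every $\nu$.** Let the $a_i$ be the alternation points of $\rho_n$, so that $\rho_n(A)=\sqrt{Z_n}\,J$. Put $D=\operatorname{diag}(|\beta_i|)$ and $Y=D^{1/2}CD^{1/2}$. By (7), $Y^{-1}=JYJ$. In particular, $\lambda_{\max}(Y)=1/\lambda_{\min}(Y)$.

The matrix $AY+YA$ is positive semidefinite of rank one, so (6) gives
$$Y-Z_nY^{-1}=Y-\rho_n(A)Y\rho_n(A)\succeq0 .$$
Hence $\lambda_{\min}(Y)^2\ge Z_n$, and $X=Y/\lambda_{\max}(Y)$ satisfies $Z_nI\preceq X\preceq I$.

Let $u$ be a unit vector with $Xu=u$. We claim that $X=X_0(A,u)$. Put $G=(I-X)(I+X)^{-1}\succeq0$. By (3), $A-GAG$ is positive semidefinite of rank one. It maps $u$ to $Au$, so it equals $Auu^TA/(u^TAu)$. Thus $GAG=S$, and uniqueness gives $G=G_0$.

Now take $\Sigma=A\otimes I_\nu$ and $U=u\otimes\mathbb R^\nu$. Then $d=(n+1)\nu>k$ and $X_0(\Sigma,U)=X\otimes I_\nu\succeq Z_nI$. Lemma 2(iii) gives $\Gamma_{\rm sym}(k,\nu,\kappa)\ge\chi(Z_n)$.

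The rest of the proof establishes the upper bound for $\nu=1$, so $n=k$.

**Step 3: dimension $k+1$.** Recall that $u$ is *cyclic* for $A$ if the vectors $A^ju$ span the whole space.

*Claim. Let $A$ be symmetric of size $k+1$ with spectrum in $[1,\kappa]$, and let $u$ be a cyclic unit vector. Then the least eigenvalue $\zeta$ of $X_0=X_0(A,u)$ is simple and lies in $(0,Z_k]$. Let $z$ be a corresponding eigenvector and put*
$$\psi(t)=z^T(A+tI)^{-1}u.$$
*Then $\psi(t)\det(A+tI)$ is a polynomial of degree exactly $k-1$, whose roots are simple and lie in $(1,\kappa)$.*

Work in an eigenbasis of $A$. Cyclicity means that the eigenvalues $a_0<\dots<a_k$ are distinct and every $u_i\ne0$. By Lemma 2(i), $AX_0+X_0A=bb^T$ for some vector $b$. Thus $(X_0)_{ij}=b_ib_j/(a_i+a_j)$. Since $X_0u=u$, no $b_i$ vanishes, and we choose the signs of the basis vectors so that all $b_i>0$.

Now $X_0$ is positive definite with positive entries, and its largest eigenvalue is $1$. By the Perron–Frobenius theorem, all $u_i$ have one sign, which we may take to be positive. By Step 1, $JX_0^{-1}J$ also has positive entries. Hence $\zeta$ is simple, and the entries of $z$ strictly alternate in sign. Lemma 2(ii) gives $\zeta\le Z_k<1$, so $z\perp u$.

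Define
$$\hat u(t)=\sum_i\frac{b_iu_i}{t+a_i},\qquad \hat z(t)=\sum_i\frac{b_iz_i}{t+a_i}.$$
The two eigenvector equations read $b_i\hat u(a_i)=u_i$ and $b_i\hat z(a_i)=\zeta z_i$. They imply
$$\hat z(t)\hat u(-t)-\zeta\,\hat u(t)\hat z(-t)=(1-\zeta^2)\,\psi(t).\tag{8}$$
Indeed, both sides vanish at infinity and have at most simple poles, located among the points $\pm a_i$. On the left, the residue at $-a_i$ is $(1-\zeta^2)u_iz_i$, and the residue at $a_i$ is $-\zeta u_iz_i+\zeta u_iz_i=0$. These match the right side.

Since all $b_iu_i>0$, the function $\hat u(-t)$ has a zero $t_l\in(a_{l-1},a_l)$ for each $l=1,\dots,k$. Write $\hat z(t)=p(t)/\prod_i(t+a_i)$ with $\deg p\le k$. The $k+1$ values $p(a_i)$ alternate in sign, so all roots of $p$ are positive. Therefore $p$ has constant sign on the negative axis, and
$$\hat z(-t_l)=\frac{p(-t_l)}{\prod_i(a_i-t_l)}$$
strictly alternates in sign with $l$.

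Since $\hat u(t_l)>0$, equation (8) shows that the values $\psi(t_l)$ are nonzero and alternate as well. So $\psi$ has a zero in each of the $k-1$ intervals $(t_l,t_{l+1})$. The nonzero polynomial $\psi(t)\det(A+tI)$ has degree at most $k-1$, because its coefficient of $t^k$ is $z\cdot u=0$. This proves the Claim.

**Step 4: a family of reduced problems.** Let $\Sigma$ and $u$ be arbitrary. If the span of all $\Sigma^ju$ has dimension at most $k$, let $W$ be the orthogonal projection onto it. It commutes with $\Sigma$, so $\Gamma\le1$. We may therefore assume that $p(\Sigma)u\ne0$ for every nonzero polynomial $p$ of degree at most $k$.

Let $\Omega=\{s\in\mathbb R^{k-1}:1\le s_1\le\dots\le s_{k-1}\le\kappa\}$, which is a single point if $k=1$. For $s\in\Omega$, put $Q_s(t)=\prod_j(t+s_j)$ and $v_s=Q_s(\Sigma)^{-1}u$, and define
$$F_s=\{p(\Sigma)v_s:\deg p\le k-1\},\qquad V_s=\{p(\Sigma)v_s:\deg p\le k\}.$$
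These spaces have dimensions $k$ and $k+1$. They satisfy $u\in F_s$ and $\Sigma F_s\subseteq V_s$.

On $V_s$, define $A_s=((\Sigma^{-1})_{V_s})^{-1}$. Its spectrum lies in $[1,\kappa]$. Let $\bar A_s$ be its extension by zero to $\mathbb R^d$. Then
$$\bar A_s\preceq\Sigma,\qquad A_sf=\Sigma f\quad\text{for all }f\in F_s.\tag{9}$$
The first relation holds because $\Sigma^{-1/2}\bar A_s\Sigma^{-1/2}$ is the orthogonal projection onto $\Sigma^{-1/2}V_s$. The second holds because $\Sigma f\in V_s$ and $(\Sigma^{-1})_{V_s}\Sigma f=f$.

By (9) and induction, $p(A_s)v_s=p(\Sigma)v_s$ whenever $\deg p\le k$. Thus $v_s$ is cyclic for $A_s$, and so is $u=Q_s(A_s)v_s$. Moreover,
$$F_s=\{p(A_s)Q_s(A_s)^{-1}u:\deg p\le k-1\}.\tag{10}$$

**Step 5: the fixed point.** Apply the Claim to $(A_s,u)$, and let $T(s)\in\Omega$ list the resulting $k-1$ roots in increasing order.

The map $T$ is continuous. Gram–Schmidt applied to $v_s,\Sigma v_s,\dots,\Sigma^kv_s$ gives a basis of $V_s$ that is continuous in $s$. In this basis $A_s$ and $u$ vary continuously, and so does $X_0(A_s,u)$ by (2). The eigenline of a simple eigenvalue varies continuously, as do the roots of a polynomial of constant degree.

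By Brouwer's theorem, $T(s)=s$ for some $s\in\Omega$. Fix this $s$, and let $X_0,\zeta,z$ belong to $(A_s,u)$. The $s_j$ are distinct, because they are simple roots. By (10) and partial fractions, $F_s$ is spanned by $u$ and the vectors $(A_s+s_jI)^{-1}u$. All of these are orthogonal to $z$, since $z\perp u$ and $\psi(s_j)=0$. Comparing dimensions gives $F_s=V_s\cap z^\perp$.

Let $N$ equal $X_0-\zeta I$ on $V_s$ and zero on $V_s^\perp$. Its range lies in $F_s$, so $\operatorname{rank}N\le k$, and (9) gives $\Sigma N=\bar A_sN$. Put $X=\zeta I+N$ on $\mathbb R^d$. Then $Xu=u$, $\zeta I\preceq X\preceq I$, and
$$\Sigma X+X\Sigma=2\zeta(\Sigma-\bar A_s)+\big[(A_sX_0+X_0A_s)\oplus0\big]\succeq0 .$$
Lemma 1 now gives a positive semidefinite correction with inflation at most $\chi(\zeta)\le\chi(Z_k)$. ∎

### 7.5 Proof of Theorem 3

The lower bound is Step 2 of Section 7.4.

**First upper bound.** Let $\ell=\lceil n/2\rceil$. Use the notation of Section 3.4, with all functions evaluated at $\Sigma$. Put $N=\sum_jg_j\Pi g_j$. Since $\sum_jg_j^2=I$ and $\Pi g_jU=g_jU$, we have $0\preceq N\preceq I$ and $NU=U$.

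Each $g_j$ is one common function times a polynomial of degree at most $\ell-1$. The products $g_ig_j$ therefore span a space of dimension at most $2\ell-1$. The range of $N$ lies in $\sum_{i,j}g_ig_jU$, so $\operatorname{rank}N\le(2\ell-1)\nu\le k$.

The matrix $X=Z_\ell I+(1-Z_\ell)N$ equals $\sum_jg_jX'g_j$, where $X'=Z_\ell I+(1-Z_\ell)\Pi$. By (1),
$$\Sigma X+X\Sigma=\omega\,(X'-\rho_\ell X'\rho_\ell)\,\omega .$$
This is positive semidefinite, because $\rho_\ell X'\rho_\ell\preceq\rho_\ell^2\preceq Z_\ell I\preceq X'$. Lemma 1 applies with $\zeta=Z_\ell$.

**Second upper bound.** Put $\Delta=\rho_{n-1}(\Sigma)X_0\rho_{n-1}(\Sigma)$, so that $0\preceq\Delta\preceq Z_{n-1}I$. By (6), $X_0-\Delta$ is positive semidefinite of rank at most $(n-1)\nu$.

Let $\Pi'$ be the orthogonal projection onto $\Delta^{1/2}U$. Put $\Delta'=\Delta^{1/2}(I-\Pi')\Delta^{1/2}$ and $N=X_0-\Delta'$. Then $0\preceq N\preceq I$, $NU=U$, and $\operatorname{rank}N\le n\nu$.

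With $\eta=\sqrt\kappa\,Z_{n-1}$, we have $\|\Sigma^{1/2}\Delta'\Sigma^{-1/2}\|\le\eta$. Hence
$$\Sigma N+N\Sigma\succeq-(\Sigma\Delta'+\Delta'\Sigma)\succeq-2\eta\Sigma.$$
So $X=(N+\eta I)/(1+\eta)$ is admissible. Lemma 1 applies with $\zeta=\eta/(1+\eta)$, for which $\chi(\zeta)=1+2\eta$. ∎

### 7.6 Proof of Corollary 1

Write $M=M_1+M_2$, where $\Sigma^{1/2}M_1\Sigma^{1/2}$ consists of the top $\nu$ terms in the spectral decomposition of $\Sigma^{1/2}M\Sigma^{1/2}$. The matrix $R=\Sigma^{1/2}M_2\Sigma^{1/2}$ has norm $s_{\nu+1}^2$ and trace $\mathrm{OPT}_\nu$.

Choose $U$ containing the range of $M_1$, and a correction exact on $U$ with $\Gamma(H)\le\Gamma_*$. Then $\Sigma^{1/2}HMH\Sigma^{1/2}=\tilde HR\tilde H^T$. Taking the norm and the trace gives both inequalities.

For sharpness, fix any $\Sigma$ and $U$ with $d>\nu$, and put
$$M_\alpha=\Sigma^{-1}+\alpha UU^T,\qquad\alpha>0.\tag{11}$$
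Here $s_i=1$ for all $i>\nu$, and
$$\Sigma^{1/2}HM_\alpha H\Sigma^{1/2}=\tilde H\tilde H^T+\alpha\,\Sigma^{1/2}HUU^TH\Sigma^{1/2}.\tag{12}$$
Suppose the first inequality always holds with a constant $\Gamma'$, and let $H_\alpha$ witness it for $M_\alpha$. By (12), the $H_\alpha$ are bounded, and any limit point $H$ as $\alpha\to\infty$ has $HU=0$ and $\Gamma(H)\le\Gamma'$. Both classes of corrections of rank at most $k$ are closed. Hence $\Gamma_*\le\Gamma'$. ∎

### 7.7 Proof of Theorem 4

**(a)** Take $M_1,M_2,U,R$ as in Section 7.6, and use $\lceil(\log\kappa)/1.3\rceil$ bands. Let $R_j$ be the compression of $R$ to band $j$. Write $R_j=R_j'+R_j''$, where $R_j'$ consists of the top $\nu$ terms of its spectral decomposition, or of all terms if there are fewer. Then $\nu\|R_j''\|\le\operatorname{tr}R_j'$.

Within band $j$, let $W_j$ be the orthogonal projection onto $\Pi_jU+\Sigma^{-1/2}\operatorname{range}(R_j')$. It has rank at most $2\nu$. Let $W=\bigoplus_jW_j$. Then $HU=0$, the matrix $\tilde H$ is block diagonal, and its blocks satisfy $\tilde H_jR_j'=0$. Therefore
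$$\mathcal L(H)=\sum_j\operatorname{tr}\big(\tilde H_j^T\tilde H_jR_j''\big).$$

Each $\tilde H_j$ differs from the identity by rank at most $2\nu$, so at most $2\nu$ of its singular values exceed $1$. By Section 7.2, their squares are at most $\cosh^2(0.65)<3/2$. Hence
$$\mathcal L(H)\le\sum_j\big(\operatorname{tr}R_j''+\nu\|R_j''\|\big)\le\sum_j\operatorname{tr}R_j=\mathrm{OPT}_\nu .$$

**(b)** Use the instance (5) with $b=\lceil2k/\nu\rceil$ blocks and $h=(\log\kappa)/(b-1)$. Then $d=b\nu\ge2k$ and $e^h\ge\kappa^{\nu/(2k)}$.

First let $H$ be symmetric with $HU=0$ and $\operatorname{rank}(I-H)\le k$. Write $H_{ij}$ for its blocks, and put $\Lambda=\sum_{i\ne j}e^{h|i-j|}\|H_{ij}\|_F^2$. By symmetry,
$$\|\tilde H\|_F^2=\sum_{i,j}\cosh(h(i-j))\,\|H_{ij}\|_F^2\ge\Lambda/2.$$
The off-diagonal blocks contribute at most $e^{-h}\Lambda$ to $\|H\|_F^2$. Exactness gives $H_{ii}=-\sum_{j\ne i}H_{ij}$. Since $\sum_{j\ne i}e^{-h|i-j|}\le2/(e^h-1)$, Cauchy–Schwarz shows that the diagonal blocks contribute at most $2\Lambda/(e^h-1)$.

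On the other hand, $H$ has eigenvalue $1$ with multiplicity at least $d-k\ge d/2$. Thus $d/2\le\|H\|_F^2\le3\Lambda/(e^h-1)$, and
$$\|\tilde H\|_F^2\ge\frac{e^h-1}{12}\,d.\tag{13}$$

Now take $M_\alpha$ from (11), for which $\mathrm{OPT}_\nu=d-\nu$. Suppose that for every $\alpha$ some symmetric correction of rank at most $k$ had $\mathcal L\le\frac{e^h-1}{12}(d-\nu)$. Taking the trace in (12), any limit point as $\alpha\to\infty$ would satisfy $HU=0$ and $\|\tilde H\|_F^2\le\frac{e^h-1}{12}(d-\nu)$. This contradicts (13), so some $M_\alpha$ has the stated property. ∎
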